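# Aliasing in Undersampled Network Cascades: A Nyquist Criterion for Clock Estimation on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a discrete-time cascade is observed less often than it advances, the number of steps between observations must be inferred. If the transmission probability is also unknown, a few steps of fast growth can produce the same head counts as many steps of slow growth. We determine when the network resolves this ambiguity.

Our setting is a supercritical, single-seed independent cascade on an observed Erdős–Rényi graph $G(n,p)$ with $p\le n^{-\varepsilon}$, before the cascade floods the graph. Active vertices transmit in turn. Snapshots are taken at large sizes $m_1<\dots<m_K$, at least one step's growth apart. Let $\lambda$ be the unknown growth factor per step, and put
$$
\frac1{\sigma^{2}}=\frac1{2p^2m_1}+\sum_{i<K}\frac{m_i}{p\,m_{i+1}}.
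$$
If $\lambda/\sigma\to\infty$, a linear-time algorithm estimates $\lambda$ consistently and dates every snapshot, up to a vanishing relative error and a bounded additive error. If $\lambda=O(\sigma)$, distinguishing two growth factors is asymptotically exactly as hard as doing so from one sample of $N(\lambda,\sigma^2)$, and the algorithm gives an optimal test. If $\lambda/\sigma\to0$, no estimator finds the number of elapsed steps to within any constant factor. For a single snapshot at the end of a fixed step $T\geq2$, the threshold for recovering $T$ is $p^2\lambda^{T-2}\asymp1$.

## 1 Introduction

Discrete-time cascade models describe the spread of news, products and diseases over networks. Their parameters are quantities per step, and their predictions are indexed by steps. The data, however, usually consist of a few lists of infected vertices, with no indication of the steps at which they were compiled. Magner, Kaminski and Bogdanov (2021) called the missing correspondence between observations and steps a *clock* and posed the problem of estimating it.

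**Cascades with an unknown step length.** Their algorithm, FastClock, computes how many infections the next step should produce and groups the observations accordingly. It needs the transmission probability, and its guarantee requires an observation in every step. They left open both the case of skipped steps and the case of unknown parameters. The two difficulties tend to occur together: an observer who does not know how long a step lasts can neither schedule an observation in each step nor convert a physical growth rate into a transmission probability.

**The need to account for aliasing.** Together these difficulties create a new obstruction. Growth by a factor $\lambda$ for $k$ steps resembles growth by $\sqrt\lambda$ for $2k$ steps. We call this *aliasing*, by analogy with an undersampled sinusoid. The two cascades have differently shaped infection trees, and the tree is a subgraph of the network. The question is whether its shape can be detected among the edges that transmitted nothing.

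**Example 1 (Aliasing depends on the spacing of the snapshots).** Let $p=n^{-1/4}$, and suppose that the growth factor is either $2$ or $4$. We see the whole graph, the seed, and the first $n^{0.6}$ infected vertices. The first hypothesis makes the cascade twice as old as the second. By Theorem 2, no test does asymptotically better than a coin toss. This remains so if we add a snapshot at $n^{0.9}$ infections. If the second snapshot is instead taken at $n^{0.8}$ infections, Theorem 1 identifies the growth factor with high probability.

**Prior work.** DiTursi et al. (2017, 2019) select a timeline by optimizing a likelihood-based objective. Magner et al. (2021, 2022) give the statistical formulation and accuracy guarantees on Erdős–Rényi graphs. These methods merge observations and do not infer unobserved steps. Qiu et al. (2023) reconstruct histories from one snapshot with unknown parameters, but take the number of steps as an input. Berenbrink et al. (2022) locate the source of an independent cascade of unknown age on trees, given its active set. In epidemiology, it is well known that a growth rate determines the reproduction number only through the generation interval (Wallinga and Lipsitch, 2007).

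The closest mathematical work concerns spanning subgraphs of random graphs on $m$ vertices. Janson (1994a) found the scale $p\asymp m^{-1/2}$ in the fluctuations of their counts. Addario-Berry et al. (2026) showed that it is the threshold for detecting a planted perfect matching or uniform spanning tree when edge densities are matched. Wee and Mao (2025) showed that the signed count of two-edge paths governs the likelihood ratio for planted matchings at this scale.

We take that statistic from these works. Our expansion over common subgraphs follows the approach of Janson (1994a) and Riordan (2000). A cascade requires more: its tree has unbounded degrees and a shape that depends on the unknown parameter, the snapshots cut the tree into blocks, and failed transmissions bias the remaining edges.

**Our contributions.** We study the independent cascade on $G(n,p)$ with skipped steps and unknown transmission probability. The growth factor may be any constant above one or may grow with $n$. Under Assumptions 1 and 2 below, we obtain three results.

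1. We give a linear-time estimator of the growth factor and the clock, with an explicit noise level $\sigma$ that the observer can compute.
2. For snapshots taken at prescribed sizes, we show that $\sigma$ is optimal, including its constant, whenever $\lambda=O(\sigma)$. In particular, the temporal scale can be recovered when $\lambda/\sigma\to\infty$ and cannot when $\lambda/\sigma\to0$.
3. For $\lambda\to\infty$ and a fixed number of steps, we express the threshold as a sampling criterion. Let $L=\log(1/p)/\log\lambda$. The clock is exactly recoverable if some two snapshots are fewer than $2+L$ steps apart, or if the first precedes step $2+2L$. If both conditions fail, a cascade with twice as many steps can produce the same data. Here snapshots may miss a vanishing fraction of their step, and the inequalities need the margins stated in Theorem 4.

**Organization of the paper.** Section 2 formulates the problem. Section 3 states the algorithm and the theorems, and Section 4 sketches the proofs. Section 5 concludes. Complete proofs are in Appendix B.

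## 2 Problem formulation and notation

### 2.1 General formulation

Let $G\sim G(n,p)$ have vertex set $[n]$ and edge indicators $A_e$. We run the independent cascade of Kempe et al. (2003) from $S_0=\{1\}$, with transmission probability $\beta$ and no external infections. Each vertex of $S_t$ infects each uninfected neighbor independently with probability $\beta$, and the newly infected vertices form $S_{t+1}$. Write
$$
R_t=S_0\cup\dots\cup S_t,\qquad r=p\beta,\qquad \lambda=nr.
$$
We call $\lambda$ the *growth factor*. To describe observations made during a step, we specify the order of its infections.

**Definition 1 (Infection order and snapshots).** Let $v_1=1$. The vertices $v_1,v_2,\dots$ take turns. In its turn, $v_j$ goes through the uninfected vertices in uniformly random order and attempts to infect those that are its neighbors. Each newly infected vertex is appended to the list. The *snapshot of size $m$* is $\{v_1,\dots,v_m\}$.

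This convention does not change the law of $(S_t)$, and every $R_t$ is a snapshot.

**Definition 2 (Record and clock).** A *record* consists of $G$ and snapshots $V_1\subset\dots\subset V_K$, of sizes $m_1<\dots<m_K$. Its *clock* is $(t_1,\dots,t_K)$, where $t_i=\min\{t:V_i\subseteq R_t\}$.

In the notation of Magner et al. (2021), this is the clock $C(t)=|\{i:t_i=t\}|$. We allow $C(t)=0$. An estimator is given the record, the seed and $p$, but not $\beta$.

### 2.2 Specialization to the undersampling regime

**Definition 3 (Schedules).** A *size-triggered schedule* fixes the sizes $m_i$ in advance. An *end-of-step schedule* fixes steps $t_1<\dots<t_K$, unknown to the estimator, and sets $V_i=R_{t_i}$. The *nominal sizes* are $m_i$ in the first case and $\lambda^{t_i}$ in the second.

We always condition on survival to the last snapshot. This means reaching size $m_K$ in the first case and $S_{t_K}\ne\emptyset$ in the second. The resulting law of the record is $P_\lambda$.

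All parameters, including $K$, may depend on $n$. Asymptotic conditions on sizes refer to the nominal sizes. We write $O_P$ and $o_P$ for bounds in probability, $\mathrm{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function. A *wedge* is an unordered pair of distinct vertex pairs that share a vertex.

## 3 Main results: Algorithm, accuracy and aliasing

The infection tree leaves two measurable traces of $\lambda$. A snapshot of size $m$ contains about $m(\lambda/2+1)$ wedges of the tree. In addition, about $(\lambda-1)m$ tree edges join it to the new vertices of the next snapshot. Our algorithm measures both traces against the background density $p$.

### 3.1 The WedgeClock algorithm

**Algorithm 1 (WedgeClock).** The input is a record and $p$.

1. Compute
$$
W=\sum_{\text{wedges }\{e,e'\}\text{ in }V_1}(A_e-p)(A_{e'}-p),\qquad
X_i=\sum_{u\in V_i,\ v\in V_{i+1}\setminus V_i}(A_{uv}-p)\quad(1\le i<K).
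$$
2. Form the preliminary estimates and their noise levels:
$$
\Lambda_0=\frac{2W}{(1-p)^2m_1}-2,\quad \sigma_0^2=2p^2m_1;\qquad
\Lambda_i=1+\frac{X_i}{(1-p)m_i},\quad \sigma_i^2=\frac{p\,m_{i+1}}{m_i}.
$$
3. Set $\sigma^{-2}=\sum_{i=0}^{K-1}\sigma_i^{-2}$ and $\hat\lambda=\sigma^2\sum_{i=0}^{K-1}\Lambda_i/\sigma_i^2$.
4. Return $\hat\lambda$ and $\hat t_i=\log m_i/\log\hat\lambda$. If $\hat\lambda\le1$, set $\hat t_i=0$.

### 3.2 Accuracy guarantee for WedgeClock

**Assumption 1 (Model parameters).** For a constant $\varepsilon>0$, we have $p\le n^{-\varepsilon}$ and $\lambda\ge1+\varepsilon$.

**Assumption 2 (Schedule).** The nominal sizes satisfy
$$
m_1/\lambda\to\infty,\qquad m_{i+1}\ge\lambda m_i,\qquad m_K(\lambda+\log n)=o(n).
$$

The first condition says that many vertices have transmitted before the first snapshot. The second says that the cascade is not oversampled. The third says that it has not flooded the graph.

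**Theorem 1 (Accuracy).** *Suppose that Assumptions 1 and 2 hold, for either kind of schedule. Then*
$$
\hat\lambda=\lambda(1+O_P(\eta)),\qquad \eta=\frac\sigma\lambda+\Big(\frac\lambda{m_1}\Big)^{1/3}+\frac{m_K}n,
$$
*where $\eta$ is evaluated at the nominal sizes. If $\lambda/\sigma\to\infty$, the following also hold.*

*(a) Uniformly in $i$, we have $\hat t_i=(1+o_P(1))t_i+O_P(1)$.*

*(b) For an end-of-step schedule with $\eta t_K=o(\log\lambda)$, rounding $\hat t_j-\hat t_i$ gives $t_j-t_i$ for all $i<j$, with high probability. If also $\lambda\to\infty$, rounding the $\hat t_i$ gives the entire clock with high probability.*

Since $\sigma/\lambda\le\sqrt{2m_1}/(n\beta)$, the condition $\lambda/\sigma\to\infty$ is automatic when $\beta\ge n^{-1/2}$. This covers every constant transmission probability and every average degree up to $\sqrt n$. In these cases one snapshot is enough.

### 3.3 Optimality and the Nyquist criterion

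The next theorem is our main result. It shows that, at and beyond the threshold, no other feature of the record improves on $\hat\lambda$.

**Theorem 2 (The information in a record).** *Suppose that Assumptions 1 and 2 hold.*

*(a) For a size-triggered schedule with $\lambda=O(\sigma)$, we have $(\hat\lambda-\lambda)/\sigma\Rightarrow N(0,1)$. Moreover, for every $\lambda'\in[1+\varepsilon,\lambda]$,*
$$
\mathrm{TV}(P_\lambda,P_{\lambda'})=2\Phi\Big(\frac{\lambda-\lambda'}{2\sigma}\Big)-1+o(1).
$$

*(b) For either kind of schedule with $\lambda/\sigma\to0$, the record can be simulated from its sizes $m_1,\dots,m_K$, with total variation error $o(1)$, by a procedure that knows only $n$ and $p$.*

The formula in (a) is the distance between $N(\lambda,\sigma^2)$ and $N(\lambda',\sigma^2)$. Comparing $\hat\lambda$ with $(\lambda+\lambda')/2$ therefore minimizes the sum of the two error probabilities asymptotically.

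**Corollary 3 (Aliasing).** *Suppose that Assumptions 1 and 2 hold for a size-triggered schedule with $\lambda/\sigma\to0$. Fix $D>1$. Under at least one of the growth factors $\lambda$ and $\lambda^{1/(3D^2)}$, any given estimator misses $t_K$ by a factor greater than $D$ with probability at least $1/2-o(1)$.*

A schedule is *nearly aligned* with $(t_i)$ if, for each $i$, we have $V_i\subseteq R_{t_i}$ with high probability and $|V_i|/|R_{t_i}|\to1$ in probability.

**Theorem 4 (Nyquist criterion).** *Fix integers $2\le t_1<\dots<t_K$. Suppose that $p\le n^{-\varepsilon}$, $\lambda\to\infty$ and $\lambda^{t_K}(\lambda+\log n)=o(n)$. Put*
$$
\nu=\min\Big\{p^2\lambda^{t_1-2},\ \min_{1\le i<K}p\,\lambda^{t_{i+1}-t_i-2}\Big\}.
$$

*(a) If $\nu\to0$, rounding the $\hat t_i$ recovers the clock with high probability. This holds for the end-of-step schedule and for every nearly aligned size-triggered schedule satisfying Assumption 2.*

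*(b) If $\nu\to\infty$, fix any integer $a\ge2$. There is a size-triggered schedule that is nearly aligned with $(t_i)$ under $\lambda$ and with $(at_i)$ under $\lambda^{1/a}$, and for which $\mathrm{TV}(P_\lambda,P_{\lambda^{1/a}})\to0$.*

*(c) For one snapshot, aliasing also occurs with exact alignment. Let $K=1$, $T=t_1$, $M=\lambda^T$ and $\nu\to\infty$. Fix an integer $T'>T$, and let $\omega$ be uniform on $[0,1]$ and unobserved. The record $(G,R_T)$ with growth factor $(Me^\omega)^{1/T}$ and the record $(G,R_{T'})$ with growth factor $(Me^\omega)^{1/T'}$ are at total variation distance $o(1)$.*

### 3.4 Running time analysis

**Theorem 5 (Running time).** *If each observed vertex is labeled by the first snapshot containing it, WedgeClock uses $O(n+|E(G)|)$ arithmetic operations.*

## 4 Proof sketches

### 4.1 Sketch of the proofs of Theorems 1 and 2

We expose the graph as the cascade runs. Given the outcomes of all transmission attempts, the edges are independent. Tree edges are present, pairs on which transmission failed have probability below $p$, and all other pairs have probability $p$. Theorem 1 then follows by computing means and variances.

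For Theorem 2, the observer cannot see the order within any block $V_i\setminus V_{i-1}$. We therefore average the conditional law of the graph over permutations of the blocks. We bound the second moment of this mixture relative to the product measure with the same marginals. The bound equals the contribution of $W$ alone, which forces the likelihood ratio to be asymptotically a function of $W$.

The marginals themselves could still reveal $\lambda$. We show that they do so only through the densities between consecutive blocks, which the $X_i$ measure.

### 4.2 Full proof of Theorem 5

One pass over the edges gives every $X_i$ and the degree $D_v$ of each $v$ in $G[V_1]$. Then
$$
W=\tfrac12\sum_{v\in V_1}\Big[(D_v-p(m_1-1))^2-D_v(1-p)^2-(m_1-1-D_v)p^2\Big].
$$
The remaining work is $O(n)$. ∎

## 5 Conclusions and future work

For a non-flooding supercritical cascade on a random graph, observed at prescribed sizes, the ratio $\lambda/\sigma$ decides whether the temporal scale can be learned without knowing the transmission probability. The formula for $\sigma$ also guides data collection: one early snapshot or one close pair of snapshots suffices, however long the other gaps are.

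The lower bounds have two limitations. They use Definition 1 for snapshots taken within a step, and other orders of infection may carry different information. Also, for several exactly aligned snapshots we prove only that the graph adds nothing to the head counts, whose fluctuations may themselves be informative. We have not treated other graph families or the reconstruction of the skipped sets $S_t$.

## References

- L. Addario-Berry, O. Angel, G. Lugosi, M. Z. Rácz and T. Schramm. The statistical threshold for planted matchings and spanning trees. arXiv:2602.07669, 2026.
- R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 1989.
- P. Berenbrink, M. Hahn-Klimroth, D. Kaaser, L. Krieg and M. Rau. Inference of a rumor's source in the independent cascade model. arXiv:2205.12125, 2022.
- D. DiTursi, G. Katsios and P. Bogdanov. Network clocks: detecting the temporal scale of information diffusion. *ICDM*, 2017.
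- D. DiTursi, C. Kaminski and P. Bogdanov. Optimal timelines for network processes. *ICDM*, 2019.
- S. Janson. The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph. *Combin. Probab. Comput.* 3, 1994a.
- S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.* 534, 1994b.
- D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
- A. Magner, C. Kaminski and P. Bogdanov. Temporal scale estimation for oversampled network cascades: theory, algorithms, and experiments. arXiv:2109.10937, 2021.
- A. Magner, C. Kaminski and P. Bogdanov. Fast and accurate spreading process temporal scale estimation. *TMLR*, 2022.
- R. Qiu, D. Wang, L. Ying, H. V. Poor, Y. Zhang and H. Tong. Reconstructing graph diffusion history from a single snapshot. *KDD*, 2023.
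- O. Riordan. Spanning subgraphs of random graphs. *Combin. Probab. Comput.* 9, 2000.
- J. Wallinga and M. Lipsitch. How generation intervals shape the relationship between growth rates and reproductive numbers. *Proc. R. Soc. B* 274, 2007.
- T. L. H. Wee and C. Mao. Cluster expansion of the log-likelihood ratio: optimal detection of planted matchings. arXiv:2512.14567, 2025.

## Appendix A. Glossary of notation

1. $V_0=B_0=\{1\}$, $m_0=1$ and $m=m_K$.
2. $B_i=V_i\setminus V_{i-1}$ is the $i$th block, and $b_i=|B_i|$.
3. $U=[n]\setminus V_K$ is the set of vertices in no snapshot.
4. $c_j$ is the number of infections in the turn of $v_j$, and $I_j=1+c_1+\dots+c_j$.
5. $f(x)=n(1-(1-r)^x)$, $\ \rho=r(1-p)/(1-r)\le r$, and $\Delta=7\lambda+3\log n$.
6. $\theta$ is the transcript defined in B.1, and $\mathcal T$ is the infection tree on $V_K$.
7. $(b)_k=b(b-1)\cdots(b-k+1)$.

## Appendix B. Proofs

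Besides standard martingale inequalities, binomial limit theorems and Le Cam's lemmas, we use two published results.

**Fact A (Janson, 1994b).** In $G(k,p)$ with $p\to0$ and $kp\to\infty$, the sum of $(A_e-p)(A_{e'}-p)$ over all wedges, divided by $\sqrt{k^3p^2/2}$, converges in law to $N(0,1)$.

**Fact B (Arratia et al., 1989).** Suppose each event $E_\alpha$ in a finite family is independent of the collection of events outside a neighborhood $N_\alpha\ni\alpha$. The probability that no event occurs differs from $\exp(-\sum_\alpha\Pr E_\alpha)$ by at most
$$
\sum_\alpha\sum_{\gamma\in N_\alpha}\Pr E_\alpha\Pr E_\gamma+\sum_\alpha\sum_{\gamma\in N_\alpha\setminus\{\alpha\}}\Pr(E_\alpha\cap E_\gamma).
$$

### B.1 The transcript of a cascade

When $v_j$ considers an uninfected vertex $u$, we say that it *tests* the pair $\{v_j,u\}$. The test succeeds if the edge is present and transmits. No pair is tested twice, so before conditioning on survival the outcomes are independent Bernoulli$(r)$ variables. Let $N(k)$ count the successes among the first $k$ tests.

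The *transcript* $\theta$ lists the tests and their outcomes up to the $m_K$th infection, or up to the end of step $t_K$ for an end-of-step schedule. It determines the snapshots and survival. Given $\theta$, the edges are independent, with probabilities
$$
a_e=\begin{cases}1&e\in\mathcal T,\\ p-\rho&\text{the test of }e\text{ failed},\\ p&e\text{ was not tested}.\end{cases}\tag{1}
$$

Given the past, $c_j\sim\mathrm{Bin}(n-I_{j-1},r)$. If the cascade dies, we continue this recursion and the sequence of trials artificially.

**Lemma 6.** *For every $\delta>0$ there is a constant $A$ such that, for large $n$ and with probability at least $1-\delta$, the following hold for all $1\le j\le1/r$ and $k\ge0$:*
$$
c_j+1\le\Delta,\qquad |I_j-f(j)|\le A(\lambda j)^{2/3},\qquad |N(k)-rk|\le A(1+rk)^{2/3},
$$
$$
\Big|\sum_{l\le j}\binom{c_l}2-\frac{\lambda^2j}2\Big|\le A\lambda^2j\Big(j^{-1/3}+\frac{\lambda j}n\Big).
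$$

*Proof.* By the usual branching process comparison, the cascade infects a linear number of vertices with probability bounded below. Also $\mathbb E|R_t|=O(\lambda^t)$. Thus survival has probability bounded below for both kinds of schedule, and we may argue without conditioning.

The first bound follows from Chernoff's inequality and a union bound. For the others, suppose that a martingale satisfies $\mathbb EM_j^2\le C\alpha j$. Doob's inequality on dyadic ranges of $\alpha j$ gives
$$
\Pr\big(\exists j:\ |M_j|>A(1+\alpha j)^{2/3}\big)=O(A^{-2}).
$$
Apply this to $(n-I_j)(1-r)^{-j}-(n-1)$ for $j\le 1/r$, with $\alpha=\lambda$, and to $N(k)-rk$, with $\alpha=r$. This gives the second and third bounds.

Finally, $\lambda^{-2}\binom{c_l}2$ has conditional mean $\frac12-O(I_{l-1}/n)$ and bounded conditional variance. Apply the same inequality with $\alpha=1$, and use $I_j=O(\lambda j)$. ∎

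Call a transcript *typical* if it is an initial segment of a run satisfying Lemma 6. This property does not depend on vertex labels. From now on, implicit constants may depend on $A$.

**Lemma 7.** *Suppose that Assumptions 1 and 2 hold, and put $\eta'=(\lambda/m_1)^{1/3}+m/n$. A surviving run satisfying Lemma 6 has the following properties.*

*(i) We have $|R_t|=\Theta(\lambda^t)$ for $t\le t_K$. If $\lambda|R_t|\to\infty$, then $|R_{t'}|/|R_t|=(1+o(1))\lambda^{t'-t}$ uniformly for $t\le t'\le t_K$.*

*(ii) The tree $\mathcal T[V_1]$ has $m_1(\lambda/2+1)(1+O(\eta'))$ wedges. For $1\le i<K$, the number of tree edges between $V_i$ and $B_{i+1}$ is $m_i(\lambda-1+O(\lambda\eta'))$.*

*(iii) If $v_J$ makes the last test in $\theta$, then*
$$
\rho J=(1-p)\log\frac n{n-m}+O\Big(\frac{m^{2/3}+\lambda}n\Big),\qquad \sum_e(a_e-p)=O(m^{2/3}).
$$

*Proof.* (i) As long as $\lambda|R_t|\le n$,
$$
|R_{t+1}|=I_{|R_t|}=\lambda|R_t|\Big(1+O\big((\lambda|R_t|)^{-1/3}+\lambda|R_t|/n\big)\Big).
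$$
The sizes strictly increase, so $\lambda|R_t|$ exceeds any given constant after boundedly many steps. From then on the growth is geometric and the errors are summable. Assumption 2 and induction give $\lambda|R_t|/n=o(1)$ for $t<t_K$. Both claims follow.

(iii) We have $I_{J-1}\le m\le I_J$. Lemma 6 gives $\lambda J=O(m)$, and then $f(J)=m+O(m^{2/3}+\lambda)$. Inverting $f$ gives the first formula.

If $\theta$ contains $k$ tests, then $N(k)=m-1$, so $rk=O(m)$. By (1),
$$
\sum_e(a_e-p)=(1-p)N(k)-\rho(k-N(k))=\frac{1-p}{1-r}(N(k)-rk)=O(m^{2/3}).
$$

(ii) Suppose that $v_{m_1}$ is infected in turn $J_1$. The argument just given shows that $\lambda J_1=m_1(1+O(\eta'))$. The number of wedges joining two siblings in $V_1$ lies between $\sum_{l<J_1}\binom{c_l}2$ and $\sum_{l\le J_1}\binom{c_l}2$. It is therefore $\frac12\lambda m_1(1+O(\eta'))$. The other wedges join a vertex to its grandparent, and there are $m_1-1-c_1=m_1-O(\lambda)$ of them.

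The number of tree edges between $V_i$ and $B_{i+1}$ is $\min(I_{m_i},m_{i+1})-m_i$. Here $I_{m_i}=\lambda m_i(1+O(\eta'))$. Also $m_{i+1}\ge\lambda m_i$ for a size-triggered schedule, and $m_{i+1}\ge I_{m_i}$ for an end-of-step schedule. ∎

In particular, actual and nominal sizes agree up to constant factors.

### B.2 Proof of Theorem 1

Condition on a typical $\theta$. Since $rm=o(1)$, equation (1) shows that $\mathbb EW$ is $(1-p)^2$ times the number of wedges of $\mathcal T[V_1]$, up to an error $O(rm_1^2)$. Likewise, $\mathbb EX_i$ is $1-p$ times the corresponding number of tree edges, up to an error $O(rm_im_{i+1})$. Lemma 7 gives
$$
\mathbb E[\Lambda_i\mid\theta]=\lambda(1+O(\eta'))\qquad(0\le i<K).\tag{2}
$$

Put $\xi_e=A_e-a_e$, so that $\operatorname{Var}\xi_e\le p$. For $i\geq1$ this gives $\operatorname{Var}\Lambda_i=O(\sigma_i^2)$. For $W$, use the orthogonal decomposition
$$
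W-\mathbb EW=\sum_e\xi_e\sum_{e'\sim e}(a_{e'}-p)+\sum_{\text{wedges }\{e,e'\}}\xi_e\xi_{e'},\tag{3}
$$
where all pairs lie in $V_1$ and $e'\sim e$ means that they form a wedge.

The coefficient of $\xi_{uv}$ is at most $\deg u+\deg v+2$ in absolute value, with degrees taken in $\mathcal T[V_1]$. The squared degrees sum to $O(\lambda m_1)$. The two parts of (3) thus have variances $O(p\lambda m_1^2)$ and at most $p^2m_1^3/2$. Hence
$$
\operatorname{Var}\Lambda_0=O(p\lambda+\sigma_0^2)=O(\sigma_0^2+\lambda^2/m_1).
$$

The $\Lambda_i$ use disjoint sets of pairs, so $\operatorname{Var}\hat\lambda=O(\sigma^2+\lambda^2/m_1)$. Chebyshev's inequality and (2) prove the first assertion.

If $\lambda/\sigma\to\infty$, then $\eta\to0$ and
$$
\hat t_i=\frac{\log m_i}{\log\lambda}\big(1+O_P(\eta/\log\lambda)\big),
$$
with the same error factor for every $i$. Since $|R_{t_i-1}|<m_i\le|R_{t_i}|$, the first claim of Lemma 7(i) gives (a). Its second claim gives (b), where we take $t=0$ if $\lambda\to\infty$. ∎

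### B.3 A sharp second moment bound

In this subsection and the next, suppose that $\lambda=O(\sigma)$, and fix an arbitrary sequence of typical transcripts. For some constant $c>0$,
$$
m_1\ge c\lambda^2/p^2,\qquad m_{i+1}\ge c\lambda^2m_i/p\quad(0\le i<K).\tag{4}
$$
Since $p\le n^{-\varepsilon}$, it follows that $K=O(1)$ and $b_i\sim m_i$. We have $\Delta=O(\lambda\log n)$, and $p$ times any fixed power of $\log n$ tends to zero. Assumption 2 and (4) also give
$$
m(\beta\Delta)^2=\Big(\frac{m\Delta}n\Big)^2\frac{\lambda^2}{p^2m}=o(1),\qquad\text{and hence}\qquad\beta\Delta=o(p).\tag{5}
$$

Let $\pi$ permute each of $B_1,\dots,B_K$ independently and uniformly, fixing all other vertices. Let $\bar P_\theta$ be the average over $\pi$ of the product measure with probabilities $a_{\pi e}$. Let $Q_\theta$ be the product measure with probabilities $q_e=\mathbb E_\pi a_{\pi e}$.

**Proposition 8.** *The likelihood ratio $\mathcal L=d\bar P_\theta/dQ_\theta$ satisfies*
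$$
\mathbb E_{Q_\theta}\mathcal L^2\le\exp\big((\lambda-2)^2/\sigma_0^2+o(1)\big).
$$

*Proof.* The permutations divide the vertex pairs into orbits. For an orbit $\mathcal O$, let $\tau$ be its number of tree edges, and put $d=\tau/|\mathcal O|$ and $\mu=\tau d$. We attach a subscript $e$ to denote the value on the orbit of $e$.

Because $I_{m_i}=O(\lambda m_i)=o(m_{i+1})$, tree edges occur only in the following orbits.

| Orbit | $\tau$ | $d$ | $\mu$ |
|---|---|---|---|
| inside $B_i$, $i\ge1$ | $b_i-O(\lambda b_{i-1})$ | $(2+o(1))/b_i$ | $2+o(1)$ |
| between $B_i$ and $B_{i+1}$, $i\ge0$ | $O(\lambda b_i)$ | $O(\lambda/b_{i+1})$ | $O(p)$ |

Let $\chi_e$ be the indicator of $e\in\mathcal T$. Write
$$
a_e-q_e=(1-p)(\chi_e-d_e+\varphi_e),\qquad \kappa_e=\frac{(1-p)^2}{q_e(1-q_e)}.
$$
The term $\varphi_e$ accounts for failed tests. It satisfies $|\varphi_e|\le2r$ and sums to zero on each orbit. By (4) and (5), $\kappa_e\sim1/p$ and $\kappa_ed_e=o(1)$. Integrating one edge at a time gives
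$$
\mathbb E_{Q_\theta}\mathcal L^2=\mathbb E_\pi\prod_e\big[1+\kappa_e(\chi_e-d_e+\varphi_e)(\chi_{\pi e}-d_e+\varphi_{\pi e})\big],\tag{6}
$$
in which every factor is nonnegative.

Put $h=1/(p^2b_1)$, and let $yb_1$ be the number of wedges of $\mathcal T[B_1]$. Only $O(\Delta^2)=o(b_1)$ tree wedges contain the seed, so $y=\lambda/2+1+o(\lambda)$. By (4), the quantities $h$, $hy$ and $hy^2$ are bounded.

**Step 1: Separating the failed tests.** Call $e$ *shared* if $\chi_e=\chi_{\pi e}=1$. Write the factor in (6) as $u_e+g_e$, where
$$
u_e=1+\kappa_e(\chi_e-d_e)(\chi_{\pi e}-d_e).
$$
Then $u_e\ge1/2$ and $g_e=O(\beta)$, so
$$
u_e+g_e\le u_e\exp(g_e/u_e)\le u_e\exp\big(g_e+O(\beta)\min\{1,|u_e-1|\}\big).
$$
On each orbit, the sum of $|u_e-1|$ over unshared pairs is at most $3\kappa\mu$. Their total error in the exponent is therefore $O(\beta/p)=o(1)$. Each shared pair contributes an error $O(\beta)$.

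Suppose that an orbit has $x$ shared pairs. Its product of the $u_e$ is
$$
(1+\kappa(1-d)^2)^x\,(1-\kappa d(1-d))^{2(\tau-x)}\,(1+\kappa d^2)^{|\mathcal O|-2\tau+x}=C_{\mathcal O}(1+z)^x,
$$
where
$$
z=\frac{\kappa}{(1-\kappa d(1-d))^2},\qquad \log C_{\mathcal O}\le-\kappa\mu-\tau\kappa^2d^2(1-d)^2.
$$
The last inequality uses $\log(1-s)\le-s-s^2/2$ and $\log(1+s)\le s$. It follows that
$$
\log C_{\mathcal O}+\mu z\le(1+o(1))\tau\kappa^2d^2.
$$
The right side is $4h+o(1)$ for the orbit inside $B_1$, and $o(1)$ for the other orbits in the table.

Let $Z(\pi)=\sum_eg_e$, and absorb the errors on shared pairs into weights $z'=z+O(\beta/p)=z+o(1)$. We obtain
$$
\mathbb E_{Q_\theta}\mathcal L^2\le \exp\Big(4h-\sum_{\mathcal O}\mu z+o(1)\Big)\ \mathbb E_\pi\Big[e^{Z}\prod_{e\text{ shared}}(1+z'_e)\Big].\tag{7}
$$

**Step 2: Removing $Z$.** Since $\varphi$ sums to zero on each orbit,
$$
Z=\sum_e\kappa_e(\chi_e\varphi_{\pi e}+\varphi_e\chi_{\pi e}+\varphi_e\varphi_{\pi e}),\qquad\mathbb EZ=0.
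$$
The terms at any one vertex have total absolute value $O((\Delta r+nr^2)/p)$. A transposition within a block therefore changes $Z$ by at most $\ell=O(\beta\Delta)$. If we expose $\pi$ one vertex at a time, the Doob martingale of $Z$ has increments at most $\ell$. Thus, given the images of any $k$ vertices, the conditional expectation of $e^Z$ is at most $\exp(k\ell+m\ell^2/2)$.

Expand the product in (7) over subsets $F\subseteq\mathcal T$, and condition on the restriction $\psi$ of $\pi$ to the vertices of $F$. There are at most $2|F|$ such vertices. By (5), the weights $\tilde z=z'e^{2\ell}$ equal $z+o(1)$, and $m\ell^2=o(1)$. Since $\sum\mu=O(1)$,
$$
\mathbb E_{Q_\theta}\mathcal L^2\le\exp\Big(4h-\sum_{\mathcal O}\mu\tilde z+o(1)\Big)\,\Xi,\qquad
\Xi=\sum_{(F,\psi)}\frac{\prod_{e\in F}\tilde z_e}{\prod_i(b_i)_{k_i}}.\tag{8}
$$
Here $\psi$ ranges over injective, block-preserving maps that send $F$ into $\mathcal T$, and $k_i$ counts the vertices of $F$ in $B_i$.

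**Step 3: Summing over connected pieces.** A *piece* is a pair $(F,\psi)$ with $F$ nonempty and connected. Give it weight $\prod_{e\in F}\tilde z_e/\prod_ib_i^{k_i}$, and let $\mathcal A$ be the total weight of all pieces.

The one-edge pieces in an orbit have total weight at most $\mu\tilde z$. Inside $B_1$ this total is $(2+o(1))/p$, and between blocks it is $O(1)$. The two-edge pieces inside $B_1$ have total weight
$$
2(yb_1)^2\tilde z^2/b_1^3=2hy^2+o(1).
$$

To bound the rest, grow each piece from one of its edges, choosing an edge at the seed if there is one. A given edge lies in at most $(6\Delta)^{j-1}$ connected sets of $j$ tree edges. The map $\psi$ extends in at most $\Delta^{j-1}$ ways. Each added edge brings a new vertex other than the seed, so it multiplies the weight by at most $2/(pb_1)$. The $j$-edge extensions of a one-edge piece therefore have at most $\gamma^{j-1}$ times its weight, where
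$$
\gamma=\frac{12\Delta^2}{pb_1}=O(p\log^2n).
$$

The remaining pieces fall into three classes:

- those with at least three edges, of total weight $O(\gamma^2/p)=o(1)$;
- those with two edges, at least one of them between blocks, of total weight $O(\gamma)=o(1)$;
- those with two edges inside some $B_i$ with $i\ge2$, of total weight $O(\Delta^2/(p^2b_2))=o(1)$.

Consequently,
$$
\mathcal A\le\sum_{\mathcal O}\mu\tilde z+2hy^2+o(1).\tag{9}
$$
The same bounds show that the total weight remains $O(1/p)$ if every vertex of a piece receives an extra factor $e^3$.

**Step 4: Disjointness of the pieces.** Draw an independent Poisson number of copies of each piece, with mean equal to its weight. Let $\mathcal E$ be the event that the drawn pieces have pairwise vertex-disjoint domains and pairwise vertex-disjoint images. Now let $k_i$ be their total number of vertices in $B_i$, and put $k_*=\sum_ik_i$. Decomposing $F$ into components gives
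$$
\Xi=e^{\mathcal A}\,\mathbb E[\mathbf 1_{\mathcal E}H],\qquad H=\prod_i\frac{b_i^{k_i}}{(b_i)_{k_i}}.\tag{10}
$$

By Step 3, $k_1=(4+o_P(1))/p$ and $k_*=O_P(1/p)$. Hence $\log H=8h+o_P(1)$ on $\mathcal E$.

To pass to expectations, use $(b)_k\ge b^ke^{-k^2/b}$ for $k\le b$. On $\mathcal E$ this gives $H\le\exp(\min\{k_*^2/b_1,k_*\})$. Step 3 gives $\mathbb Ee^{3k_*}\le e^{C/p}$ for some constant $C$. Splitting at $k_*=C/p$ yields
$$
\mathbb E[\mathbf 1_{\mathcal E}H^2]\le e^{2C^2h}+\mathbb Ee^{3k_*-C/p}=O(1).
$$
Therefore $\mathbb E[\mathbf 1_{\mathcal E}H]\le e^{8h}\Pr(\mathcal E)+o(1)$.

To bound $\Pr(\mathcal E)$, consider only the one-edge pieces inside $B_1$. Their number is $j=(2+o_P(1))/p$. Given $j$, their domains and images are two independent samples of $j$ independent uniform edges of $\mathcal T[B_1]$. Two such edges meet with probability
$$
(\tau+2yb_1)/\tau^2=(1+o(1))(1+2y)/b_1.
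$$

Apply Fact B to the $\binom j2$ meeting events in one sample, taking two events to be neighbors if they share an index. The error is $O(j^3\lambda\Delta/b_1^2)=o_P(1)$. Each sample is thus pairwise disjoint with conditional probability $e^{-2h(1+2y)}+o_P(1)$. Hence
$$
\Pr(\mathcal E)\le e^{-4h(1+2y)}+o(1).
$$

**Completing the proof.** Combining this with (8), (9) and (10) gives
$$
\log\mathbb E_{Q_\theta}\mathcal L^2\le4h+2hy^2+8h-4h(1+2y)+o(1)=2h(y-2)^2+o(1).
$$
The last expression equals $(\lambda-2)^2/\sigma_0^2+o(1)$. ∎

### B.4 Proof of Theorem 2

We first define a product measure $Q_*$ that depends only on $n$, $p$ and the snapshots. Put $\zeta=(1-p)\log\frac n{n-m}$. The edge probabilities are as follows.

| Pairs | Probability under $Q_*$ |
|---|---|
| inside $B_i$, $1\le i<K$ | $p+(1-p)b_i/\binom{b_i}2$ |
| inside $B_K$ | $p+(n-m)\zeta/\binom{b_K}2$ |
| between $B_K$ and $U$ | $p-\zeta/b_K$ |
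| all others | $p$ |

Let $Q^\lambda$ agree with $Q_*$, except that pairs between $B_i$ and $B_{i+1}$ have probability $p+(\lambda-1)/b_{i+1}$ for $1\le i<K$. Denote its probabilities by $q^\lambda_e$. All of them are $(1+o(1))p$.

**Lemma 9.** *We have $\mathrm{TV}(Q_\theta,Q^\lambda)\to0$.*

*Proof.* The relative entropy is $O(p^{-1}\sum_e(q_e-q_e^\lambda)^2)$. We show that this tends to zero.

First consider the pairs meeting $V_{K-1}$. Failed tests change each $q_e$ by at most $r$, so they contribute $O(m_{K-1}nr^2/p)=O(m/n)$, by (4). The tree edges contribute:

- $O(\lambda^2/(pb_1))=o(1)$ at the seed;
- $O(\lambda^2b_{i-1}^2/(pb_i^2))=o(1)$ inside $B_i$, for $1\le i<K$;
- $o(\lambda^2b_i/(pb_{i+1}))=o(1)$ between $B_i$ and $B_{i+1}$, for $1\le i<K$, by Lemma 7(ii).

For the remaining pairs, put $E=m^{2/3}+\lambda m_{K-1}$. By (4), $E^2=o(pm^2)$. Each vertex of $U$ has failed $J-m_{K-1}+O(1)$ tests from $B_K$. Lemma 7(iii) gives $q_e-q^\lambda_e=O(E/(nm))$ on $B_K\times U$. These pairs contribute $O(E^2/(pnm))=o(1)$.

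Finally, the sum of $a_e-p$ is $O(E)$ over all pairs, and also $O(E)$ over the pairs meeting $V_{K-1}$. It is $-(n-m)\zeta+O(E)$ over $B_K\times U$ and zero inside $U$. By subtraction it is $(n-m)\zeta+O(E)$ inside $B_K$. These pairs contribute $O(E^2/(pm^2))=o(1)$. ∎

Define the standardized statistics and their shifts by
$$
Y_0=\frac{\Lambda_0-2}{\sigma_0},\quad s_0=\frac{\lambda-2}{\sigma_0};\qquad
Y_i=\frac{\Lambda_i-1}{\sigma_i},\quad s_i=\frac{\lambda-1}{\sigma_i}\quad(1\le i<K).
$$
By passing to subsequences, we may assume that $K$ is constant and that the bounded sequences $s_i$ converge.

**Proposition 10.** *Under $Q_*$, the vector $(Y_i)$ converges to a standard Gaussian vector, and*
$$
\frac{d\bar P_\theta}{dQ_*}=\exp\Big(\sum_{i=0}^{K-1}\big(s_iY_i-s_i^2/2\big)\Big)+o_P(1).\tag{11}
$$

*Proof.* We first show that $Y_0$ is asymptotically $N(0,1)$ under $Q_\theta$ and $N(s_0,1)$ under $\bar P_\theta$. Since $W$ is invariant under $\pi$, the second claim can be checked under the product measure (1).

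Under (1), equation (2) gives $\mathbb EY_0=s_0+o(1)$. Under $Q_\theta$, we have $q_e-p=(2+o(1))/b_1$ inside $B_1$, and $q_e-p=O(\lambda/b_1)$ at the seed. Thus $\mathbb EW=(2+o(1))b_1$ and $\mathbb EY_0=o(1)$. In both cases the linear part of the decomposition (3) has variance $O(p\lambda m_1^2)=o(p^2m_1^3)$.

For the quadratic part, couple each edge monotonically with a Bernoulli$(p)$ edge. In both cases the absolute differences of the edge probabilities sum to $O(m_1)$ inside $V_1$. By orthogonality, the coupling changes the quadratic part by a variable with second moment $O(pm_1^2)=o(p^2m_1^3)$. Fact A now gives both limits.

Let $s=\lim s_0$, let $g(x)=e^{sx-s^2/2}$, and put $g_C=\min(g,C)$. Let $\mathcal Z$ be standard normal. The two limits and Proposition 8 give
$$
\mathbb E_{Q_\theta}(\mathcal L-g_C(Y_0))^2\le e^{s^2}-2\,\mathbb E[g(\mathcal Z)g_C(\mathcal Z)]+\mathbb Eg_C(\mathcal Z)^2+o(1).
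$$
The right side equals $\mathbb E(g(\mathcal Z)-g_C(\mathcal Z))^2+o(1)$. Letting $C\to\infty$ shows that $\mathcal L=g(Y_0)+o_P(1)$ under $Q_\theta$.

By Lemma 9, $dQ_\theta/dQ^\lambda\to1$ in $Q^\lambda$-probability. The usual expansion of a binomial likelihood ratio gives, under $Q_*$,
$$
\log\frac{dQ^\lambda}{dQ_*}=\sum_{i\ge1}(s_iY_i-s_i^2/2)+o_P(1),
$$
with these $Y_i$ asymptotically standard normal. Here we used $b_i\sim m_i$. In particular, $Q^\lambda$ and $Q_*$ are mutually contiguous. Multiplying the three likelihood ratios proves (11).

The measures $Q_*$ and $Q^\lambda$ agree inside $V_1$, so $Y_0$ is also asymptotically standard normal under $Q_*$. The $Y_i$ are independent under $Q_*$ because they use disjoint sets of pairs. ∎

*Proof of Theorem 2.* Given their sizes, the snapshots form a uniformly random chain containing the seed. Given the snapshots, the law of $\theta$ is invariant under $\pi$. The conditional law of $G$ is therefore a mixture of the measures $\bar P_\theta$.

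The left side of (11) has mean one and converges in law to a variable of mean one. It is thus uniformly integrable.

For (a), take any two sequences of typical transcripts with the same snapshots, one for $\lambda$ and one for $\lambda'$. By (11) and uniform integrability, the distance between their measures is, up to $o(1)$, the distance between Gaussians with identity covariance and means $(s_i)$ and $(s_i')$. Since
$$
\sum_i(s_i-s_i')^2=(\lambda-\lambda')^2/\sigma^2,
$$
this is the claimed formula.

The sequences were arbitrary, so the convergence is uniform over typical transcripts. Taking the two growth factors equal shows that all typical components of one mixture are within $o(1)$ of each other. The atypical components have mass at most $\delta$. Letting $\delta\to0$ proves the formula for $P_\lambda$ and $P_{\lambda'}$.

By Le Cam's third lemma, the $Y_i-s_i$ are asymptotically independent standard normals under $P_\lambda$. Hence
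$$
(\hat\lambda-\lambda)/\sigma=\sum_i(\sigma/\sigma_i)(Y_i-s_i)\Rightarrow N(0,1).
$$

For (b), all $s_i$ tend to zero. Equation (11) then gives $\mathrm{TV}(\bar P_\theta,Q_*)\to0$ uniformly over typical transcripts. The simulator draws a uniform chain with the given sizes and then draws $G$ from $Q_*$. ∎

### B.5 Proofs of Corollary 3 and Theorem 4

*Proof of Corollary 3.* Put $x=\log m/\log\lambda$. By (4), $x\ge2$ for large $n$. Lemma 7(i) shows that, with high probability, $t_K\le2x$ under $\lambda$ and $t_K\ge(3-o(1))D^2x$ under $\lambda^{1/(3D^2)}$. No number is within a factor $D$ of both ranges. Theorem 2(a), applied with a smaller $\varepsilon$, shows that the two records are at distance $o(1)$. ∎

*Proof of Theorem 4(a) and (b).* When $m_i\sim\lambda^{t_i}$, we have $\sigma^2/\lambda^2\asymp\nu$. Lemma 7(i) gives $|R_{t_i}|=(1+o_P(1))\lambda^{t_i}$.

If $\nu\to0$, Theorem 1 gives $\log\hat\lambda=\log\lambda+o_P(1)$. Hence $\hat t_i=t_i+o_P(1)$, which proves (a).

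Under the growth factor $\lambda^{1/a}$, we also have $|R_{at_i}|=(1+o_P(1))\lambda^{t_i}$. Let $\gamma_n\to0$ sufficiently slowly, and set
$$
m_1=\lceil(1-\gamma_n)\lambda^{t_1}\rceil,\qquad m_{i+1}=\lceil\lambda^{t_{i+1}-t_i}m_i\rceil.
$$
This schedule satisfies Assumption 2 and is nearly aligned in both senses. If $\nu\to\infty$, Theorem 2(a) gives (b). ∎

For (c), we must show that the exact head count also fails to reveal the step.

**Lemma 11.** *Fix $T\ge2$, and suppose that $M\to\infty$ and $M^{1+1/T}=o(n)$. Draw $\lambda=(Me^\omega)^{1/T}$ with $\omega$ uniform on $[0,1]$. Then the law of $|R_T|$ is within $o(1)$ in total variation of the law of $\lfloor Me^\omega\rfloor$.*

*Proof.* Survival has probability $1-o(1)$, so we drop the conditioning. Write $n_j=|R_j|$, $n_{-1}=0$ and $k=n_1$. Given $\lambda$ and the past, $n_{j+1}-n_j$ is binomial with variance $(1+o_P(1))\lambda^{j+1}$. Moreover,
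$$
\mathbb E[n_{j+1}\mid\lambda,\text{past}]-f(n_j)=(1-r)^{n_j-n_{j-1}}\big(n_j-f(n_{j-1})\big).
$$
By induction, $n_j-f(n_{j-1})=O_P(\lambda^{j/2})$. This is negligible compared with the next standard deviation.

A binomial variable with diverging variance is within $o(1)$ in total variation of the corresponding rounded normal. For $j\ge1$, we may therefore replace the transition by
$$
n_{j+1}=\big\lfloor f(n_j)+k^{(j+1)/2}\mathcal Z_j\big\rfloor,
$$
with independent standard normals $\mathcal Z_j$. For $j\ge2$, omitting the rounding of $n_j$ changes the next mean by $O(\lambda)=o_P(k^{(j+1)/2})$. Thus $n_T$ is within $o(1)$ in total variation of $\lfloor x_T\rfloor$, where
$$
x_1=k,\qquad x_{j+1}=f(x_j)+k^{(j+1)/2}\mathcal Z_j.
$$

Away from the ends of its support, the density of $\lambda$ is asymptotically constant on the scale $\sqrt\lambda$. The binomial local limit theorem then has two consequences. First, the law of $k$ is within $o(1)$ of the law of $\lfloor\lambda\rfloor$. Second, outside a set of values of $k$ of probability $o(1)$, the conditional law of $w=\sqrt k\log(\lambda/k)$ is within $o(1)$ of $N(0,1)$.

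Fix such a $k$, and let $w$ and the $\mathcal Z_j$ range over bounded sets. Since $M/n=o(1/k)$, the recursion gives
$$
x_T=k\lambda^{T-1}(1+O(1/k)),\qquad \frac{\partial\log x_T}{\partial\log\lambda}=T-1+o(1).
$$
By a change of variables, the conditional law of $\log x_T$ given $k$ is within $o(1)$ of $N(T\log k,(T-1)^2/k)$.

Changing $k$ by at most one changes this normal law by $o(1)$. Hence the law of $\log x_T$ is within $o(1)$ of that of
$$
T\log\lambda+(T-1)\mathcal Z/\sqrt\lambda,
$$
where $\mathcal Z$ is standard normal and independent of $\lambda$. For bounded $\mathcal Z$, this function of $\omega$ equals $\log M+\omega+o(1)$ and has derivative $1+o(1)$. Its law is therefore within $o(1)$ of the law of $\log M+\omega$. Exponentiating and rounding completes the proof. ∎

*Proof of Theorem 4(c).* In both experiments the nominal size lies in $[M,eM]$, and the growth factor is at most $(eM)^{1/T}$. Since $\nu\to\infty$, Theorem 2(b) applies uniformly. Both records can thus be simulated from their head counts by the same procedure, with error $o(1)$. Lemma 11, applied to $T$ and to $T'$, shows that the two head counts are at distance $o(1)$. ∎
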